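# EXACT CONDITIONS FOR THE CONTINUOUS APPROXIMATION OF METHOD OF REGULARIZATION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

The bias and variance of a Tikhonov estimator based on discrete data are compared with those of its continuous analog. For eigenvalues of polynomial growth and designs obeying the quadrature inequality of Cox (1988), the worst-case approximation errors in Hilbert scale norms are found up to constants. This gives necessary and sufficient conditions for first-order agreement over that class of designs. We then consider Sobolev smoothing on a bounded Lipschitz domain, with or without derivative data, when the limiting design density is bounded above and below. In a specified range of norms, the bias approximation holds if and only if the design is equidistributed at the scale of the bandwidth. Without derivative data, and in part of this range, the relative error for each such design has the order of a local quadrature error.

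*AMS subject classifications.* Primary 62G05; secondary 41A25, 47A55.

*Key words and phrases.* Method of regularization, smoothing splines, Hilbert scales, local discrepancy.

## 0. Introduction.

We study the linear model

$$y_n=T_n\xi+\varepsilon_n, \tag{0.1}$$

where $T_n$ is a bounded operator between real Hilbert spaces $\mathcal X$ and $\mathcal Y_n$. The noise has mean $0$ and covariance $\sigma_n^2I$ in the weak sense. Given a nonnegative symmetric form $w$, the method of regularization estimator $\xi_{n\lambda}$ minimizes $\lambda w(x,x)+\|T_nx\|^2-2\langle y_n,T_nx\rangle$. Its first two moments depend on the design through $u_n(x,y)=\langle T_nx,T_ny\rangle$. The question is when $u_n$ may be replaced by a limiting form $u$.

EXAMPLE 0.1 (Sobolev smoothing with derivative data). Let $\Omega\subset R^d$ be a bounded Lipschitz domain, $p\ge0$ an integer, and $m$ a real number with $M=m-p>d/2$. Take $\mathcal X=W_2^m(\Omega)$ and any continuous $w$ for which $w(x,x)+\|x\|_{L_2}^2\approx\|x\|_{W_2^m}^2$. Here $\approx$ denotes two-sided bounds with positive constants. Put

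$$[x,y]=\sum_{|\alpha|\le p}b_\alpha D^\alpha x\,D^\alpha y,\qquad u_n(x,y)=\int[x,y]\,dF_n,\qquad u(x,y)=\int[x,y]\,dF,$$

where $b_\alpha\ge0$, and $b_\alpha>0$ for $|\alpha|\in\{0,p\}$. The measure $F_n$ is the empirical distribution of arbitrary design points in $\bar\Omega$, and $F$ has a density $f\approx1$ on $\Omega$. This corresponds to observing $D^\alpha\xi$ at the design points with error variance proportional to $1/b_\alpha$. Thin plate splines, Matérn kernel ridge regression and Examples 0.2 and 0.4 of [2] are special cases. The bandwidth is $h=\lambda^{1/(2M)}$.

Following Cox [2], let $\{\phi_\nu\}$ be a basis which is orthonormal for $u$ and orthogonal for $w$. Write $\gamma_\nu=w(\phi_\nu,\phi_\nu)$, in increasing order, and suppose $1+\gamma_\nu\approx\nu^r$. Put $x_\nu=u(x,\phi_\nu)$. Let $\mathcal D$ be the linear span of the $\phi_\nu$, and $\mathcal X_\rho$ its completion under $\|x\|_\rho^2=\sum(1+\gamma_\nu)^\rho x_\nu^2$. The discrete bias and variance are

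$$B_{n\lambda}\xi=E\xi_{n\lambda}-\xi,\qquad C_n(\lambda,\rho)=\sigma_n^{-2}E\|\xi_{n\lambda}-E\xi_{n\lambda}\|_\rho^2,$$

and their continuous analogs are

$$B_\lambda\phi_\nu=-\frac{\lambda\gamma_\nu}{1+\lambda\gamma_\nu}\phi_\nu,\qquad C(\lambda,\rho)=\sum_\nu\frac{(1+\gamma_\nu)^\rho}{(1+\lambda\gamma_\nu)^2}.$$

For $\rho\le\beta\le\rho+2$ define the relative error

$$\mathcal R_n(\lambda)=\|B_{n\lambda}-B_\lambda\|_{\beta\to\rho}\big/\|B_\lambda\|_{\beta\to\rho},$$

where the operator norms from $\mathcal X_\beta$ to $\mathcal X_\rho$ are computed on $\mathcal D$.

Put $e_n=u_n-u$ and fix $s\in(0,2)$. Let $\mathcal U(k)$ be the class of design operators satisfying

$$|e_n(x,y)|\le k\,(\|x\|_0\|y\|_s+\|x\|_s\|y\|_0),\qquad x,y\in\mathcal D. \tag{0.2}$$

By the interpolation inequality, Assumption 4.1(f) of [2] implies (0.2) with $k$ a constant multiple of the $k_n$ appearing there. Theorems 4.3 and 4.5 of [2] show that $\mathcal R_n(\lambda)\to0$ and $C_n/C\to1$, uniformly in $\lambda\ge\lambda_n$. They assume $s<1-1/r$, $\rho<2-s-1/r$, $\beta\ge s$, and at least $k_n^2\lambda_n^{-(s+1/r)}\to0$.

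We determine the size of both errors. Let $\lambda$ and $\epsilon=k\lambda^{-s/2}$ be sufficiently small, and put

$$\theta=\min\{1,\ \beta/s,\ (2-\rho)/s\},\qquad \kappa=(-\rho)_++(\beta-2)_+ .$$

Then

$$\sup_{\mathcal U(k)}\mathcal R_n(\lambda)\approx\epsilon^\theta\lambda^{-\kappa/2},\qquad\text{if }\beta>s/2,\ \rho<2-s/2, \tag{0.3}$$

$$\sup_{\mathcal U(k)}|C_n(\lambda,\rho)-C(\lambda,\rho)|\approx kC(\lambda,\rho+s/2)+\epsilon^2C(\lambda,\rho),\qquad\text{if }\rho<2-s/2-1/r. \tag{0.4}$$

Neither range can be enlarged. The wider ranges and the exponent $\theta$ come from the positivity of $u_n$.

For Example 0.1 we also obtain a criterion for each individual sequence of designs. Define the local discrepancy

$$\Delta_n(h)=h^{-d}\sup_Q|F_n(Q)-F(Q)|, \tag{0.5}$$

where $Q$ ranges over half-open, axis-parallel cubes of side at most $h$. In this example $r=2M/d$. Call $(\rho,\beta)$ *central* if $0\le\rho\le\beta\le2$, $\beta>1/r$ and $\rho<2-1/r$. For central pairs and $\lambda_n\to0$, we show that $\mathcal R_n(\lambda_n)\to0$ if and only if $\Delta_n(h_n)\to0$. If also $p=0$ and $\beta\wedge(2-\rho)\le1$, we find the order of $\mathcal R_n(\lambda_n)$ for each such sequence.

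Section 1 contains the perturbation estimates, Section 2 proves (0.3) and (0.4), and Section 3 treats Example 0.1.

Sufficient conditions of the kind in [2] were given for integral equations in [6] and [8]. Univariate splines were approximated by kernel smoothers in [11], [7] and [3], and [7] already compares the discrepancy of the design with the bandwidth. Our use of $\lambda$-dependent norms follows [3] and [4]. Risk bounds up to constants for quasi-uniform designs appear in [14] and [10]. For independent random designs, [5] gives $1+o_P(1)$ formulas for the $L_2$ risk of a wide class of spectral methods, under an eigenfunction condition similar to (2.3) below. Closest in spirit to our converse is Borisov [1], who characterizes norm resolvent convergence of second-order operators with perturbed potentials by local mean values. To our knowledge the two-sided estimates (0.3) and (0.4), the necessity in Theorem 3.2, and Theorem 3.3 are new.

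## 1. Perturbation of the continuous problem.

The following conditions are in force throughout.

ASSUMPTION 1.1. (a) $1+\gamma_\nu\approx\nu^r$ for some $r>0$.

(b) $\mathcal X=\mathcal X_1$, and $T_n$ is injective on the null space $\mathcal N$ of $w$.

The choice $\mathcal X=\mathcal X_1$ loses nothing, because Lemma 1.2 below extends $T_n$ continuously from $\mathcal D$ to $\mathcal X_1$. The letters $K$ and $c$ denote positive constants independent of $n$, $\lambda$, $k$ and the design.

Put $\bar\lambda=\lambda\wedge1$, $a_\nu=(1+\bar\lambda\gamma_\nu)^{1/2}$ and $|x|_\tau^2=\sum a_\nu^{2\tau}x_\nu^2$. For $\tau\ge0$,

$$\bar\lambda^{\tau/2}\|x\|_\tau\le|x|_\tau\le\|x\|_\tau,\qquad |x|_\tau^2\approx\|x\|_0^2+\bar\lambda^\tau\|x\|_\tau^2. \tag{1.1}$$

Let $\delta=\delta_n(\lambda)$ be the least constant for which

$$|e_n(x,y)|\le\delta\,(|x|_0|y|_s+|x|_s|y|_0),\qquad x,y\in\mathcal D. \tag{1.2}$$

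It is nonincreasing in $\lambda$, and $\delta\le k\bar\lambda^{-s/2}$ on $\mathcal U(k)$. Our upper bounds are mostly stated in terms of $\delta$, since it can be small when (0.2) gives no information.

LEMMA 1.2. *If $\delta\le1$ and $s/2<\tau\le s$, then*

$$\|T_nx\|\le K(|x|_0+\delta^{\tau/s}|x|_\tau),\qquad |e_n(x,y)|\le K\delta^{\tau/s}|x|_\tau|y|_\tau .$$

PROOF. We may assume $\delta>0$ and $x,y\in\mathcal D$. Put $R=\delta^{-1/s}$. Write $x=x'+x''$, where $x'$ contains the terms with $a_\nu\le R$. Write $x''=\sum_{j\ge0}x^{(j)}$, where $x^{(j)}$ contains those with $2^jR<a_\nu\le2^{j+1}R$. By (1.2),

$$\|T_nx'\|^2\le3|x|_0^2,\qquad \|T_nx^{(j)}\|^2\le K2^{js}|x^{(j)}|_0^2\le K2^{j(s-2\tau)}R^{-2\tau}|x|_\tau^2 .$$

Since $s<2\tau$, summation gives $\|T_nx''\|+|x''|_0\le KR^{-\tau}|x|_\tau$. This proves the first claim.

Split $y$ in the same way. Then $|e_n(x',y')|\le2\delta R^{s-\tau}|x|_\tau|y|_\tau=2R^{-\tau}|x|_\tau|y|_\tau$. To each of the other three terms apply $|e_n(x,y)|\le\|T_nx\|\,\|T_ny\|+|x|_0|y|_0$. $\square$

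Put $g=u+\lambda w$ and $g_n=u_n+\lambda w$. For each $n$, Assumption 1.1 makes $g_n$ coercive on $\mathcal X_1$. We may therefore define $Zx\in\mathcal X_1$ by

$$g_n(Zx,y)=-e_n(x,y),\qquad y\in\mathcal X_1. \tag{1.3}$$

The normal equations are $g_n(\xi+B_{n\lambda}\xi,y)=u_n(\xi,y)$ and $g(\xi+B_\lambda\xi,y)=u(\xi,y)$. Subtracting them gives

$$B_{n\lambda}-B_\lambda=ZB_\lambda. \tag{1.4}$$

Let $\tau_1=s\wedge1$, so that $2\tau_1>s$. Lemma 1.2 with $\tau=\tau_1$ provides a $\delta_0\in(0,1]$ such that $g_n(x,x)\ge\frac12|x|_1^2$ whenever $\delta\le\delta_0$.

LEMMA 1.3. *Let $\delta\le\delta_0$, $s/2<\tau\le s$ and $\tau'=\tau\wedge1$. Then for $x\in\mathcal D$,*

$$g_n(Zx,Zx)\le K\delta^{2\tau'/s}|x|_{\tau'}^2,\qquad |Zx|_{2-\tau}\le K\delta^{\tau/s}|x|_\tau .$$

PROOF. Let $z=Zx$. We have $\frac12|z|_1^2\le g_n(z,z)=-e_n(x,z)\le K\delta^{\tau'/s}|x|_{\tau'}|z|_1$, which gives the first claim. Next,

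$$g(z,y)=-e_n(x,y)-e_n(z,y). \tag{1.5}$$

The last term is at most $K\delta^{2\tau'/s}|x|_\tau|y|_\tau$ in absolute value, and $2\tau'>s\ge\tau$. Hence $|g(z,y)|\le K\delta^{\tau/s}|x|_\tau|y|_\tau$ for $y\in\mathcal D$. Take the supremum over $y$ and use $1+\lambda\gamma_\nu\ge a_\nu^2$. $\square$

Let $\sigma_n^2v_{n\nu}$ be the variance of the $\nu$th coefficient of $\xi_{n\lambda}$, and put $v_\nu=(1+\lambda\gamma_\nu)^{-2}$. Thus $C_n(\lambda,\rho)=\sum(1+\gamma_\nu)^\rho v_{n\nu}$.

LEMMA 1.4. *Let $\delta\le\delta_0$.*

(a) $v_{n\nu}/v_\nu\le K\{1+u_n(\phi_\nu,\phi_\nu)\}$.

(b) $|v_{n\nu}/v_\nu-1|\le K\delta a_\nu^s$.

(c) *If $T_n\in\mathcal U(k)$, $\lambda\le1$ and $\epsilon=k\lambda^{-s/2}\le\delta_0$, then $|v_{n\nu}/v_\nu-1|\le K\{k(1+\gamma_\nu)^{s/2}+\epsilon^2\}$.*

PROOF. Write $\phi=\phi_\nu$, $\mu=\lambda\gamma_\nu$, $z=Z\phi$ and $G=g_n(z,z)=-e_n(\phi,z)$. By (1.3), $g_n(\phi+z,y)=(1+\mu)y_\nu$ for all $y$. The random part of the $\nu$th coefficient is therefore $(1+\mu)^{-1}\langle\varepsilon_n,T_n(\phi+z)\rangle$, and $v_{n\nu}/v_\nu=u_n(\phi+z,\phi+z)$. Taking $x=y=\phi$ in (1.5) gives $(1+\mu)z_\nu=G-e_n(\phi,\phi)$. On expanding the square we obtain

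$$\frac{v_{n\nu}}{v_\nu}-1=\frac{\mu-1}{\mu+1}\,e_n(\phi,\phi)-\frac{2\mu}{\mu+1}\,G+u_n(z,z). \tag{1.6}$$

Now $0\le u_n(z,z)\le G$, and $G\le|z|_0+\|T_n\phi\|\,\|T_nz\|\le(\sqrt2+\|T_n\phi\|)G^{1/2}$. Thus $G\le K\{1+u_n(\phi,\phi)\}$, which proves (a).

We have $|e_n(\phi,\phi)|\le2\delta a_\nu^s$. If $\delta a_\nu^s\ge1$, the preceding bound gives $G\le K\delta a_\nu^s$. Otherwise Lemma 1.3 gives $G\le K(\delta a_\nu^s)^{2\tau_1/s}\le K\delta a_\nu^s$. This proves (b), and also (c) when $\mu\ge1$.

If $\mu<1$, then $\mu G\le K\mu^{s/2}\epsilon=Kk\gamma_\nu^{s/2}$ and $|e_n(\phi,\phi)|\le2k(1+\gamma_\nu)^{s/2}$. Moreover, Lemmas 1.2 and 1.3 give

$$\|T_nz\|\le K(|z|_0+\delta^{\tau_1/s}|z|_1)\le K(\delta+\delta^{2\tau_1/s})\le K\epsilon .$$

Substitution in (1.6) completes the proof. $\square$

## 2. Exact order of the approximation.

We first record the sizes of the continuous quantities; compare Theorems 2.3 and 2.4 of [2]. If $\rho\le\beta\le\rho+2$, then $\|B_\lambda\|_{\beta\to\rho}\approx\bar\lambda^{(\beta-\rho)/2}$. If $\rho<2-1/r$, then

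$$C(\lambda,\rho)\approx\sum_{\nu\le J}\nu^{r\rho}\quad(\lambda\le1),\qquad C(\lambda,\rho)\approx\dim\mathcal N+\lambda^{-2}\quad(\lambda\ge1), \tag{2.1}$$

for any positive integer $J\approx\lambda^{-1/r}$.

For the lower bounds it suffices to specify $e_n$. Indeed, every nonnegative bounded symmetric form on $\mathcal X_1$ equals $u_n$ for some $T_n$, namely the square root of the associated operator.

THEOREM 2.1. *Let $\rho\le\beta\le\rho+2$. In (a) and (b), assume $\beta>s/2$ and $\rho<2-s/2$.*

(a) *If $\delta_n(\lambda)\le\delta_0$, then $\mathcal R_n(\lambda)\le K\delta_n(\lambda)^\theta\,\bar\lambda^{-\kappa/2}$.*

(b) *If $\lambda\le1$ and $0<\epsilon=k\lambda^{-s/2}\le\delta_0$, then (0.3) holds.*

(c) *If $\beta\le s/2$ or $\rho\ge2-s/2$, then for all $k,\lambda>0$ some $T_n\in\mathcal U(k)$ has $\mathcal R_n(\lambda)=\infty$.*

PROOF. (a) Put $\tau=s\theta$ and $b=\beta\wedge2$. Then $s/2<\tau\le s$, $\tau\le b$ and $\rho_+\le2-\tau$. From $\mu(1+\mu)^{\tau/2-1}\le\mu^{b/2}$ we get $|B_\lambda\xi|_\tau\le\bar\lambda^{b/2}\|\xi\|_\beta$ for $\lambda\le1$. For $\lambda\ge1$ this bound is trivial. Also $\|z\|_\rho\le\bar\lambda^{-\rho_+/2}|z|_{2-\tau}$. By (1.4) and Lemma 1.3,

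$$\|B_{n\lambda}-B_\lambda\|_{\beta\to\rho}\le K\delta^\theta\,\bar\lambda^{(b-\rho_+)/2}. \tag{2.2}$$

Since $b-\rho_+=\beta-\rho-\kappa$, this is (a).

(b) Only the lower bound remains. For $i\ne j$ put

$$e_n(x,y)=\eta(x_iy_j+x_jy_i),\qquad \eta=\tfrac12\wedge k(1+\gamma_i\vee\gamma_j)^{s/2}.$$

Then $u_n$ is positive and (0.2) holds. Solving the $2\times2$ system (1.3) gives $|(Z\phi_j)_i|\ge\eta/(1+\lambda\gamma_i)$. Hence

$$\|B_{n\lambda}-B_\lambda\|_{\beta\to\rho}\ge\eta P_iP_j',\qquad P_i=\frac{(1+\gamma_i)^{\rho/2}}{1+\lambda\gamma_i},\qquad P_j'=\frac{\lambda\gamma_j(1+\gamma_j)^{-\beta/2}}{1+\lambda\gamma_j}.$$

Call an index low, middle or high according as its eigenvalue is $\approx1$, $\approx\lambda^{-1}$ or $\approx k^{-2/s}$. By Assumption 1.1(a) there are at least two indices of each kind.

Take $i$ middle if $\rho\ge0$ and low otherwise. Take $j$ middle if $\beta\le2$ and low otherwise. Then $P_i\approx\lambda^{-\rho_+/2}$ and $P_j'\approx\lambda^{b/2}$. As $\beta\le\rho+2$, at least one index is middle, so $\eta\approx\epsilon$. This settles the case $\theta=1$.

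If $\theta=\beta/s<1$, take $j$ high instead. Then $\eta\approx1$ and $P_j'\approx\epsilon^\theta\lambda^{b/2}$. If $\theta=(2-\rho)/s<1$, take $i$ high instead. Then $\eta\approx1$ and $P_i\approx\epsilon^\theta\lambda^{-\rho_+/2}$. In every case the order in (2.2), with $\epsilon$ for $\delta$, is attained.

(c) Let $l(x)=\sum_{j\ge0}(1+\gamma_{2^j})^{s/4}x_{2^j}$. Splitting the sum according as $1+\gamma_{2^j}\le A$ or not gives

$$|l(x)|\le K(A^{s/4}\|x\|_0+A^{-s/4}\|x\|_s),\qquad A\ge1.$$

Hence $l(x)^2\le K\|x\|_0\|x\|_s$, and $e_n(x,y)=ck\,l(x)l(y)$ satisfies (0.2) for small $c$. For this form $Zx$ is a fixed nonzero multiple of $l(x)\zeta$, where $g(\zeta,\cdot)=l$. Now $\|\zeta\|_\rho=\infty$ if $\rho\ge2-s/2$, while $l\circ B_\lambda$ is unbounded on $\mathcal X_\beta$ if $\beta\le s/2$. $\square$

REMARK. The interpolation spaces $\mathcal X_{\beta,q}$ of [2] can be handled as well. The proof of (2.2) uses only $\beta>s/2$ and $\rho<2-s/2$. Its exponents are locally affine in $\beta$, except at $\beta=2$ and $\beta=s\wedge(2-\rho)$. Away from these two values, real interpolation gives (2.2) on $\mathcal X_{\beta,q}$ for every $q\in[1,\infty]$. At these values, the embeddings between the spaces give it for $q\le2$, and for $q>2$ with an arbitrarily small loss in the exponents.

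THEOREM 2.2. *In (a) and (b), assume $\rho<2-s/2-1/r$.*

(a) *If $\delta_n(\lambda)\le\delta_0$, then $|C_n(\lambda,\rho)/C(\lambda,\rho)-1|\le K\delta_n(\lambda)$.*

(b) *There is a $\lambda_0>0$ such that (0.4) holds for $\lambda\le\lambda_0$ and $0<\epsilon\le\delta_0$.*

(c) *If $\rho\ge2-s/2-1/r$, then for all $k,\lambda>0$ some $T_n\in\mathcal U(k)$ has $C_n(\lambda,\rho)=\infty$.*

(d) *Suppose that for some $K_0$,*

$$\sum_{\nu\le N}u_n(\phi_\nu,\phi_\nu)\le K_0N\qquad\text{for all }N,n. \tag{2.3}$$

*If $\delta_n(\lambda_n)\to0$, then $C_n(\lambda,\rho)/C(\lambda,\rho)\to1$ uniformly in $\lambda\ge\lambda_n$, for every $\rho<2-1/r$.*

PROOF. (a) By Lemma 1.4(b), $|C_n-C|\le K\delta\{C(\lambda,\rho)+\bar\lambda^{s/2}C(\lambda,\rho+s/2)\}$. By (2.1), the second term in braces is at most $KC(\lambda,\rho)$.

(b) The upper bound is Lemma 1.4(c). For the lower bound, let $J$ be the largest integer with $\lambda\gamma_{2J}\le1/8$. For small $\lambda$ we have $J\approx\lambda^{-1/r}$.

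First take $e_n(x,y)=\sum_{\nu\le J}\eta_\nu x_\nu y_\nu$ with $\eta_\nu=k(1+\gamma_\nu)^{s/2}\le2$. This satisfies (0.2), and

$$v_{n\nu}=(1+\eta_\nu)/(1+\lambda\gamma_\nu+\eta_\nu)^2,\qquad \nu\le J. \tag{2.4}$$

As a function of $\eta_\nu\in[0,2]$, the right side has derivative at most $-c$. The other variances are unchanged. By (2.1), $C-C_n\ge ckC(\lambda,\rho+s/2)$.

Next take

$$e_n(x,y)=\eta\sum_{\nu\le J}(x_\nu y_{\nu+J}+x_{\nu+J}y_\nu),\qquad \eta=\tfrac12\wedge k(1+\gamma_{J+1})^{s/2}\approx\epsilon .$$

Again (0.2) holds, and the problem splits into $2\times2$ blocks. For $\nu\le2J$ let $A=1+\lambda\gamma_\nu$, and let $A'$ be the same quantity for the index paired with $\nu$. Both lie in $[1,9/8]$. Direct calculation gives

$$\frac{v_{n\nu}}{v_\nu}-1=\frac{\eta^2\{A^2-2AA'(A-1)-\eta^2\}}{(AA'-\eta^2)^2}\ge c\eta^2 .$$

Thus $C_n-C\ge c\epsilon^2C(\lambda,\rho)$. The two examples together prove (0.4).

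(c) Use the diagonal example with $J=\infty$. By (2.4), $v_{n\nu}$ is of order $\gamma_\nu^{s/2-2}$ as $\nu\to\infty$, so the series for $C_n$ diverges.

(d) Fix $R\ge1$. By Lemma 1.4(b), the terms with $\bar\lambda\gamma_\nu\le R$ contribute at most $K\delta R^{s/2}C(\lambda,\rho)$ to $|C_n-C|$. For the remaining terms, use Lemma 1.4(a) and apply (2.3) on dyadic blocks of indices. They contribute at most

$$K\lambda^{-2}(R/\bar\lambda)^{\rho-2+1/r}\le KR^{\rho-2+1/r}C(\lambda,\rho),$$

by (2.1). Let $n\to\infty$ and then $R\to\infty$. $\square$

COROLLARY 2.3. *Let $\lambda_n\to0$ and $k_n>0$.*

(a) *Let $\rho\le\beta\le\rho+2$, $\beta>s/2$ and $\rho<2-s/2$. Then $\sup_{\lambda\ge\lambda_n}\mathcal R_n(\lambda)\to0$ for every sequence $T_n\in\mathcal U(k_n)$ if and only if $k_n^2\lambda_n^{-(s+\kappa/\theta)}\to0$.*

(b) *Let $\rho<2-s/2-1/r$. Then $\sup_{\lambda\ge\lambda_n}|C_n/C-1|\to0$ for every such sequence if and only if $k_n^2\lambda_n^{-s}\to0$.*

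PROOF. Sufficiency follows from parts (a) of the two theorems. For necessity apply parts (b) at $\lambda_n$, with $k=k_n\wedge\delta_0\lambda_n^{s/2}$, noting that $\mathcal U(k)\subseteq\mathcal U(k_n)$. $\square$

In the range treated in [2] one has $\theta=1$. For the bias with $\rho\ge0$, and for the variance with any $\rho$, the factor $\lambda_n^{-1/r}$ in the conditions of [2] is removed. So is the further requirement $k_n\lambda_n^{-s}\to0$ in Theorem 4.5(ii) of [2]. For $-1/r\le\rho<0$ the bias condition is also weakened. For $\rho<-1/r$, condition (vi) of Theorem 4.3 of [2] turns out to be best possible.

## 3. A criterion for individual designs.

We now specialize to Example 0.1, with $\lambda=h^{2M}\le1$. We need the following standard facts; see Chapter VI of [12], Section 1.11 of [13], and [9].

There is an extension operator $\mathcal E$ which is bounded from $W_2^\sigma(\Omega)$ to $W_2^\sigma(R^d)$ for all $0\le\sigma\le m$. By interpolation, $\mathcal X_\tau\cong W_2^{p+\tau M}(\Omega)$ for $0\le\tau\le1$. The approximation numbers of the embedding of $W_2^m(\Omega)$ in $W_2^p(\Omega)$ are $\approx\nu^{-M/d}$. Hence Assumption 1.1(a) holds with $r=2M/d>1$.

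For $\sigma>d/2$, the space $W_2^\sigma(R^d)$ is an algebra. Composition with a smooth function vanishing at $0$ preserves its bounded sets. Also, for some $\alpha_0=\alpha_0(\sigma)\in(0,1)$,

$$\sum_Q\|v\|^2_{C^{\alpha_0}(Q^*)}\le K\|v\|^2_{W_2^\sigma(R^d)}, \tag{3.1}$$

where $Q$ runs over the unit lattice cubes and $Q^*$ is the concentric cube of side $3$.

Scaling and (1.1) give, for $0\le\tau\le1$, $|\alpha|\le p$ and $t^*\in R^d$,

$$h^d\big\|(D^\alpha\mathcal Ex)(t^*+h\,\cdot)\big\|^2_{W_2^{\tau M}}\le K|x|_\tau^2,\qquad \Big|h^p\psi\Big(\frac{\cdot-t^*}{h}\Big)\Big|_\tau^2\le Kh^d\|\psi\|^2_{W_2^{p+\tau M}}. \tag{3.2}$$

Finally, put $\|x\|_*=\sup_{\bar\Omega}[x,x]^{1/2}$. The Gagliardo–Nirenberg inequality gives

$$\|x\|_*\le K\|x\|_0^{1-1/r}\|x\|_1^{1/r}\le Kh^{-d/2}|x|_0^{1-1/r}|x|_1^{1/r}. \tag{3.3}$$

For $R\ge1$, let $\Pi^-$, $\Pi$ and $\Pi^+$ be the spectral projections onto $\lambda\gamma_\nu<1/R$, $1/R\le\lambda\gamma_\nu\le R$ and $\lambda\gamma_\nu>R$. Put $\eta_R=(\lambda+1/R)^{c_1}$, where $2c_1=\min\{1/r,1-1/r\}$.

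LEMMA 3.1. (a) *Every design satisfies (2.3), with a common $K_0$.*

(b) *For $1/r<\tau\le1$ and every positive integer $N$,*

$$|e_n(x,y)|\le K\{N^{-\alpha_0}+N^d\Delta_n(h)\}\,|x|_\tau|y|_\tau .$$

(c) *$\|\Pi^\pm x\|_*\le K\eta_Rh^{-d/2}|x|_1$. If $x\in\mathcal X_0$ vanishes outside a cube of side $Lh$, then $|\Pi^-x|_0\le K_L\eta_R|x|_0$.*

PROOF. (a) On the span of $\phi_1,\dots,\phi_N$, (3.3) gives $\|x\|_*\le KN^{1/2}\|x\|_0$. Hence $\sum_{\nu\le N}(D^\alpha\phi_\nu(t))^2\le KN$ for all $t\in\bar\Omega$ whenever $b_\alpha>0$. Integrate with respect to $F_n$.

(b) Divide $hQ$ into $N^d$ equal cubes, and replace a function $V$ on each of them by one of its values there. Since $(F_n+F)(hQ)\le K\{1+\Delta_n(h)\}h^d$, we get

$$\Big|\int_{hQ}V\,d(F_n-F)\Big|\le Kh^d\{N^{-\alpha_0}+N^d\Delta_n(h)\}\,\|V(h\,\cdot)\|_{C^{\alpha_0}(Q)} .$$

Take $V=D^\alpha\mathcal Ex\,D^\alpha\mathcal Ey$ and sum over $Q$ and $\alpha$. Then apply the Cauchy–Schwarz inequality, (3.1) and (3.2).

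(c) We have $\|\Pi^-x\|_1^2\le\lambda^{-1}(\lambda+1/R)|\Pi^-x|_0^2$ and $|\Pi^+x|_0\le R^{-1/2}|x|_1$. So (3.3) gives the first claim, together with $\|\Pi^-x\|_*\le K\eta_Rh^{-d/2}|\Pi^-x|_0$. The second claim then follows from

$$|\Pi^-x|_0^2=\int[x,\Pi^-x]\,dF\le K(Lh)^{d/2}|x|_0\|\Pi^-x\|_* .\qquad\square$$

THEOREM 3.2. *In Example 0.1, under Assumption 1.1(b), let $\lambda_n\to0$ and $h_n=\lambda_n^{1/(2M)}$. The following are equivalent.*

(i) $\Delta_n(h_n)\to0$.

(ii) *$\sup_{\lambda\ge\lambda_n}\mathcal R_n(\lambda)\to0$ for every central pair $(\rho,\beta)$.*

(iii) *$\mathcal R_n(\lambda_n)\to0$ for some pair of real numbers with $\rho\le\beta\le\rho+2$.*

*When they hold, $C_n(\lambda,\rho)/C(\lambda,\rho)\to1$ uniformly in $\lambda\ge\lambda_n$, for every $\rho<2-1/r$.*

PROOF. Assume (i) and fix a central pair. Choose $\tau$ with $1/r<\tau<\min\{1,\beta,2-\rho\}$ and put $s=2\tau$. Since $|x|_\tau^2\le|x|_0|x|_s$, Lemma 3.1(b) gives $\delta_n(\lambda_n)\to0$. As $\kappa=0$, Theorem 2.1(a) yields (ii). The variance statement follows from Lemma 3.1(a) and Theorem 2.2(d). Since $(0,1)$ is central, (ii) implies (iii).

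Now assume (iii), and write $\lambda=\lambda_n$ and $h=h_n$. Then $g(x,x)=|x|_1^2$. At the outset we have no bound on the design, so the argument has four steps.

*Step 1: consequences on a spectral band.* On the range of $\Pi$, the operator $B_\lambda$ has an inverse of norm at most $1+R$, and $1/R\le\lambda(1+\gamma_\nu)\le1+R$. So (1.4) gives $|\Pi Z\Pi x|_1\le K_R\mathcal R_n(\lambda)|\Pi x|_1$. Let $R=R_n\to\infty$ so slowly that

$$|\Pi Z\Pi x|_1\le o(1)|\Pi x|_1 \tag{3.4}$$

uniformly in $x$. Note that $\eta_R\to0$.

Put $Sx=\Pi x+Z\Pi x$. By (1.3), $g_n(Sx,y)=g(\Pi x,y)$ for all $y$. Taking $y=Sx$ and using (3.4) gives

$$g_n(Sx,Sx)=(1+o(1))|\Pi x|_1^2. \tag{3.5}$$

Taking $y=x$ and applying the Cauchy–Schwarz inequality gives

$$|\Pi x|_1^2\le(1+o(1))\,g_n(x,x). \tag{3.6}$$

Also $\lambda w(Sx,Sx)\ge\lambda w(\Pi Sx,\Pi Sx)\ge\lambda w(\Pi x,\Pi x)-o(1)|x|_1^2$. Subtracting this from (3.5) gives

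$$u_n(Sx,Sx)\le|x|_0^2+o(1)|x|_1^2. \tag{3.7}$$

By a *test function* we mean $x=h^p\psi((\cdot-t^*)/h)$, with $\psi\in C_c^\infty(R^d)$ fixed and $t^*\in\bar\Omega$. Estimates for test functions will be uniform in $t^*$. By (3.2) and Lemma 3.1(c),

$$|x|_1^2=O(h^d),\qquad |x-\Pi x|_0^2=o(h^d). \tag{3.8}$$

*Step 2: coercivity.* Fix $\psi_0\in C_c^\infty((-1,1)^d)$ equal to $t_1^p$ on $[-\frac12,\frac12]^d$. Let $x$ be the test function with $\psi=L^p\psi_0(\cdot/L)$, and put $H=Lh$. Since $\Omega$ is Lipschitz and $f\approx1$, for $H\le1$ we have

$$|x|_0^2\ge cH^d,\qquad \|x\|_*\le K,\qquad \lambda w(x,x)\le KL^{-2M}H^d,$$

with constants independent of $L$. Fix $L$ so large that the last bound is at most $cH^d/2$. Then (3.6) and (3.8) give $u_n(x,x)\ge cH^d/4$ for large $n$. Consequently $F_n(HQ^*)\ge c'H^d$ whenever $HQ$ meets $\Omega$.

For $V\in W_2^M(R^d)$ and $0<\eta<1$, we claim that

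$$\sum_Q(\operatorname{osc}_{Q^*}V)^2\le K\eta^2\|V\|_{L_2}^2+K\eta^{-2M}\int|\omega|^{2M}|\hat V(\omega)|^2\,d\omega .$$

To see this, split $\hat V$ at $|\omega|=\eta$. Apply (3.1) to the gradient of the low-frequency part and to the high-frequency part itself.

Now let $x\in\mathcal X_1$ be arbitrary and put $v=D^\alpha\mathcal Ex$. On each cube $HQ$ meeting $\Omega$,

$$v^2\le2\inf_{HQ^*}v^2+2(\operatorname{osc}_{HQ^*}v)^2,\qquad H^d\inf_{HQ^*}v^2\le K\int_{HQ^*}v^2\,dF_n .$$

Integrate over $HQ$, sum over $Q$, and use the claim with $V=v(H\,\cdot)$. After multiplying by $b_\alpha$ and summing over $\alpha$, we obtain

$$|x|_0^2\le Ku_n(x,x)+K\eta^2|x|_0^2+K\eta^{-2M}\lambda\{|x|_0^2+w(x,x)\}.$$

Fix $\eta$ small. For large $n$ it follows that

$$|x|_1^2\le Kg_n(x,x),\qquad x\in\mathcal X_1. \tag{3.9}$$

*Step 3: convergence on test functions.* By (3.5) and (3.9), $|Sx|_1\le K|x|_1$. Write

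$$Sx-x=\Pi Z\Pi x+(\Pi^-+\Pi^+)(Sx-x).$$

Then (3.3), (3.4) and Lemma 3.1(c) show that $\|Sx-x\|_*=o(1)$ for test functions.

Take $\psi=2^p\psi_0(\cdot/2)$. Then $[Sx,Sx]\ge c$ on the part of $t^*+[-h,h]^d$ lying in $\bar\Omega$. By (3.7), every cube of side $h$ has $F_n$-mass $O(h^d)$. For any test function $x$, the triangle inequality on its support and (3.7) now give

$$u_n(x,x)\le|x|_0^2+o(h^d).$$

The mass bound also shows $\Delta_n(h)=O(1)$. Hence Lemma 3.1(b) gives, for a fixed $\tau\in(1/r,1)$,

$$u_n(y,y)\le K|y|_\tau^2\le K|y|_0^{2-2\tau}|y|_1^{2\tau}.$$

By (3.8), $u_n(x-\Pi x,x-\Pi x)=o(h^d)$. Applying (3.6) to $\Pi x$ gives $u_n(\Pi x,\Pi x)\ge|\Pi x|_0^2-o(h^d)$. Together with (3.8), these give the reverse inequality $u_n(x,x)\ge|x|_0^2-o(h^d)$. Therefore

$$e_n(x,x)=o(h^d)\qquad\text{for every test function.} \tag{3.10}$$

*Step 4: equidistribution.* Suppose (i) fails. Along a subsequence there are cubes $Q_n$ of side at most $h$ with $|F_n(Q_n)-F(Q_n)|\ge ch^d$. Each contains a point $t_n^*\in\bar\Omega$. The measures

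$$\mu_n(A)=h^{-d}F_n(t_n^*+hA),\qquad \mu_n'(A)=h^{-d}F(t_n^*+hA)$$

are locally uniformly bounded. Pass to vague limits $\mu$ and $\mu'$. The measure $\mu'$ has a bounded density.

For a test function, the terms of $[x,x]$ with $|\alpha|<p$ are $O(h^2)$. So (3.10) implies

$$\int\sum_{|\alpha|=p}b_\alpha(D^\alpha\psi)^2\,d(\mu-\mu')=0,\qquad \psi\in C_c^\infty(R^d).$$

Apply this to $N^{-p}\chi(t)\cos Nt_1$ and $N^{-p}\chi(t)\sin Nt_1$, add, and let $N\to\infty$. We find $\int\chi^2d(\mu-\mu')=0$ for every $\chi\in C_c^\infty$, so $\mu=\mu'$. This common limit is absolutely continuous, so the convergence is uniform over cubes contained in $[-1,1]^d$. That contradicts the choice of $Q_n$. $\square$

Without derivative data the criterion can be made quantitative. The next result covers, in particular, $L_2$ loss over the unit ball of $W_2^m$, which is the pair $(\rho,\beta)=(0,1)$.

THEOREM 3.3. *In the setting of Theorem 3.2, let $p=0$ and $\Delta_n(h_n)\to0$. Let $(\rho,\beta)$ be central, with $\tau=\beta\wedge(2-\rho)\le1$. Put*

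$$\Lambda_n(h)=h^{-d}\sup\Big|\int\psi\Big(\frac{t-t^*}{h}\Big)\,d(F_n-F)(t)\Big|,$$

*the supremum being over $t^*\in R^d$ and $\psi$ supported in $[-1,1]^d$ with $\|\psi\|_{W_2^{\tau m}}\le1$. Then $\mathcal R_n(\lambda_n)\approx\Lambda_n(h_n)$ for all large $n$, with constants independent of the designs.*

PROOF. Take $b_0=1$ and drop the index $n$ from $\lambda$, $h$, $\mathcal R$ and $\Lambda$. Let $\Theta$ be the norm of $e_n$ as a form with respect to $|\cdot|_\tau$. By Lemma 3.1(b), $\Theta\to0$.

Choose $\chi\in C_c^\infty((-1,1)^d)$ with $\sum_{j\in Z^d}\chi(\cdot-j)^2=1$. Then $\sum_j\|\chi(\cdot-j)V\|_{W_2^{\tau m}}^2\le K\|V\|_{W_2^{\tau m}}^2$. Insert this partition of unity, at scale $h$, into $\int xy\,d(F_n-F)$. The algebra property and (3.2) give $\Theta\le K\Lambda$.

When $\Theta\le\frac12$, (1.3) gives $|Zx|_1\le2\Theta|x|_\tau$, and (1.5) gives

$$|g(Zx,y)+e_n(x,y)|\le2\Theta^2|x|_\tau|y|_\tau. \tag{3.11}$$

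Thus $|Zx|_{2-\tau}\le2\Theta|x|_\tau$. As in the proof of Theorem 2.1(a), $\mathcal R\le K\Theta\le K\Lambda$.

For the lower bound, fix $R$ and let $x,y\in\mathcal D$ with $\Pi^-x=\Pi^-y=0$. Then $x=B_\lambda\xi$ with $\lambda^{\beta/2}\|\xi\|_\beta\le K_R|x|_\beta$. Also $|g(Zx,y)|\le K_R\lambda^{\rho/2}\|Zx\|_\rho|y|_{2-\rho}$. By (1.4),

$$|g(Zx,y)|\le K_R\mathcal R\,|x|_\beta|y|_{2-\rho}.$$

On the range of $\Pi$ the norms $|\cdot|_\beta$, $|\cdot|_{2-\rho}$ and $|\cdot|_\tau$ are equivalent, with constants depending on $R$. Use (3.11), interchanging $x$ and $y$ if $\tau\neq\beta$. By density,

$$|e_n(x,y)|\le(K_R\mathcal R+2\Theta^2)|x|_\tau|y|_\tau\qquad\text{if }x\in\mathcal X_\tau,\ \Pi^-x=0,\ y=\Pi y. \tag{3.12}$$

Let $\psi$ and $t^*$ be as in the definition of $\Lambda$. Fix $\psi_1\in C_c^\infty$ equal to $1$ on $[-1,1]^d$, and put $y^0=\psi_1((\cdot-t^*)/h)$ and $y=\Pi y^0$. Then $|y|_1\le Kh^{d/2}$. By Lemma 3.1(c), $|y-y^0|\le\frac12$ on $\bar\Omega$ once $R$ and $n$ are large.

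Fix $\Phi\in C_c^\infty((0,\infty))$ with $\Phi(v)=1/v$ on $[\frac12,\frac32]$, and put

$$x(t)=\psi((t-t^*)/h)\,\Phi(\mathcal Ey(t)).$$

Then $xy=\psi((\cdot-t^*)/h)$ on $\bar\Omega$. The algebra and composition properties, with (3.2), give $|x|_\tau\le Kh^{d/2}$, where $K$ does not depend on $R$. By Lemma 3.1(c), $|\Pi^-x|_\tau\le K\eta_Rh^{d/2}$.

Apply (3.12) to $x-\Pi^-x$ and the definition of $\Theta$ to $\Pi^-x$. Taking the supremum over $\psi$ and $t^*$ gives

$$\Lambda\le K_R\mathcal R+K(\Theta+\eta_R)\Theta\le K_R\mathcal R+K(\Theta+\eta_R)\Lambda .$$

Choose $R$ large and then $n$ large, and absorb the last term. $\square$

We close with the univariate problem, which includes the main application in [2]. Here $F_n$ and $F$ also denote distribution functions.

PROPOSITION 3.4. *In Example 0.1 let $\Omega=(0,1)$, $\lambda_n\to0$ and $k_n=\sup|F_n-F|$. Let $(\rho,\beta)$ be central.*

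(a) *If $k_n=o(h_n)$, then for every $A>0$, uniformly in $\lambda\ge\lambda_n$,*

$$\sup_{\|\xi\|_\beta\le A}E\|\xi_{n\lambda}-\xi\|_\rho^2=(1+o(1))\big\{A^2\|B_\lambda\|_{\beta\to\rho}^2+\sigma_n^2C(\lambda,\rho)\big\}.$$

(b) *If $1/n\le\ell_n\to0$ and $\ell_n/h_n$ does not tend to $0$, there are designs with $k_n=O(\ell_n)$ for which $\mathcal R_n(\lambda_n)$ does not tend to $0$.*

PROOF. In both cases $F_n\to F$ weakly, so Assumption 1.1(b) holds for large $n$. For (a), note that $\Delta_n(h)\le2k_n/h$ and apply Theorem 3.2. For (b), start from the points $F^{-1}(i/n)$ and move those in $[0,\ell_n)$ to $\ell_n$. Then $k_n=O(\ell_n)$ and $\Delta_n(h_n)\ge c(1\wedge\ell_n/h_n)$, so Theorem 3.2 applies again. $\square$

For comparison, [2] requires $m>p+1$ and at least $k_n=o(h_n^{3/2})$ in this problem. For the quantile design, the required bandwidth is thus reduced from $h_n\gg n^{-2/3}$ to $h_n\gg n^{-1}$.

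Two questions are not settled here. For noncentral pairs, Theorem 3.2 shows that local equidistribution is necessary for the bias approximation, but we do not claim that it is sufficient. For the variance of an individual design we have proved only sufficiency; the necessity in Corollary 2.3(b) refers to the whole class $\mathcal U(k_n)$.

## REFERENCES

[1] BORISOV, D. I. (2022). Homogenization for operators with arbitrary perturbations in coefficients. arXiv:2206.09331.

[2] COX, D. D. (1988). Approximation of method of regularization estimators. *Ann. Statist.* **16** 694–712.

[3] EGGERMONT, P. P. B. and LARICCIA, V. N. (2006). Uniform error bounds for smoothing splines. arXiv:math/0612776.

[4] FISCHER, S. and STEINWART, I. (2020). Sobolev norm learning rates for regularized least-squares algorithms. *J. Mach. Learn. Res.* **21**, no. 205.

[5] LI, Y., GAN, W., SHI, Z. and LIN, Q. (2024). Generalization error curves for analytic spectral algorithms under power-law decay. arXiv:2401.01599.

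[6] LUKAS, M. A. (1988). Convergence rates for regularized solutions. *Math. Comp.* **51** 107–131.

[7] NYCHKA, D. (1995). Splines as local smoothers. *Ann. Statist.* **23** 1175–1197.

[8] NYCHKA, D. and COX, D. D. (1989). Convergence rates for regularized solutions of integral equations from discrete noisy data. *Ann. Statist.* **17** 556–572.

[9] RUNST, T. and SICKEL, W. (1996). *Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations.* de Gruyter, Berlin.

[10] SANZ-ALONSO, D. (2026). Non-asymptotic analysis of Matérn regression: The roles of target and kernel lengthscales. arXiv:2608.22553.

[11] SILVERMAN, B. W. (1984). Spline smoothing: The equivalent variable kernel method. *Ann. Statist.* **12** 898–916.

[12] STEIN, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions.* Princeton Univ. Press.

[13] TRIEBEL, H. (2006). *Theory of Function Spaces III.* Birkhäuser, Basel.

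[14] UTRERAS, F. I. (1988). Convergence rates for multivariate smoothing spline functions. *J. Approx. Theory* **52** 1–27.
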